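# Minimax Rates and a Low-Degree Computational Gap for Tensor Completion in Time-Series Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal and Parkes model the potential outcomes of $N$ subjects over $T$ periods, under all $2^k$ recent treatment histories, as a tensor of rank $r$. Their main theorem is a consistency statement without a rate. We determine the minimax risk for their loss. If the treatment probabilities lie in $[\delta,1-\delta]$, the risk is of order
$$\frac{r\,\delta^{-k}}{\min(N,T)}+\frac{r\rho\,2^k}{T}$$
whenever this quantity is at most one, where $\rho$ measures the memory of the outcome process. The upper and lower bounds differ by a factor depending only on $\delta$, so they give a necessary and sufficient condition for consistency. The policy may depend on a subject's entire past and need not mix. We then give a polynomial-time estimator, which needs no eigengap and pays an additional term $(\delta^{-2}+(1-\delta)^{-2})^{k/2}/\sqrt{NT}$, up to logarithmic and rank factors. Finally, we prove that low-degree polynomial estimators must pay this term too.

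## 1 Introduction

When a treatment is given repeatedly, a subject reveals the outcome of only one treatment history in each period. For example, consider a mobile health program that decides every day whether to send each user a reminder. Today's activity may depend on the reminders of the past week, and this dependence varies across users and seasons. The program also learns from each user's responses, so its decisions are confounded and may never settle down. How many users and days are needed to recover the effect of every weekly schedule?

Marginal structural models [1] remove time-varying confounding by weighting. Mandal and Parkes [2] made these models heterogeneous by arranging the mean potential outcomes in a low-rank $N\times T\times 2^k$ tensor $\mathbf T^\star$. Their main theorem states that a weighted least squares estimator satisfies $\|\widehat{\mathbf T}-\mathbf T^\star\|_2^2/(NT)\to0$ in probability in two cases. In the first, $N\to\infty$ and $k=O(\log_{1/\delta}N)$. In the second, $T\to\infty$, $k=O(\log_{1/\delta}T)$, and the policy satisfies a decay condition. This leaves open the rate of convergence, the longest history that can be handled, and efficient estimation under a general policy.

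**Contributions**: We determine the minimax rate in $N,T,k,r$ and the outcome memory $\rho$, with no logarithmic gap (Theorems 1 and 2). For fixed $\delta$ and bounded $\rho$, consistent estimation is possible if and only if
$$k-\log_{1/\delta}\frac{\min(N,T)}{r}\longrightarrow-\infty .$$
The upper bound needs two moments of the outcomes, allows a misspecified rank, and uses no decay condition on the policy. The lower bound shows that both $N$ and $T$ must grow when the tensor entries are of constant size. Section 3.1 explains how this relates to the statement in [2]. Our optimal estimator takes exponential time, so we also analyze a spectral algorithm (Theorem 3). For fixed rank, its additional error matches a lower bound for low-degree estimators up to logarithms (Theorem 4).

### 1.1 Related Work

The closest work is [2]. It builds on history-restricted marginal structural models [3] and on matrix completion for panel data [4]. Gao, Chen, Zhang and Yang [5] study a Tucker version of the model and give a non-asymptotic upper bound for a weighted estimator. We know that work only in outline and do not compare the bounds term by term. By Theorem 2, however, no bound valid over our model class improves on ours by more than a constant in the range where consistency is possible. Zhou, Reich and Yang [6] analyze weighted causal tensor completion for cross-sectional data. Their bound assumes incoherence, and contains logarithms and second and higher powers of the inverse of the smallest propensity.

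Latent factor methods for counterfactuals include synthetic interventions [7], synthetic blips [8], and the nearest neighbor method of Dwivedi et al. [9]. The last has entrywise squared error $\tilde O(T^{-1/2}+M/N)$ for $M$ types of subjects and independently drawn factors. These works address questions that we do not, such as latent confounding and policies that pool subjects. We are not aware of matching bounds in the history length for the model of [2].

Under independent sampling, Xia, Yuan and Zhang [10] obtain tensor completion rates that are optimal up to logarithms. Liu and Weng [11] remove the logarithm for matrices, including under heavy-tailed noise. Our sampling is adaptive, and consecutive weights share $k-1$ factors. Our main technical tool, Lemma 1, shows that this overlap costs only a constant. Computational gaps are known for tensor denoising [12], and the one found here is governed by the third moment of the weights. We credit other tools where they are used.

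## 2 Model

Subjects $i=1,\dots,N$ evolve independently and need not have the same law. In each period $s=2-k,\dots,T$ we observe a covariate $L_{i,s}$, then a treatment $A_{i,s}\in\{0,1\}$, and then an outcome $Y_{i,s}$. Here $k\ge1$, and the periods $s\le0$ ensure that every $t\in\{1,\dots,T\}$ has a full history $P_{i,t}=A_{i,t-k+1:t}$.

Let $\mathcal F_s$ be generated by all data through period $s$, and let it be trivial for $s\le1-k$. We write $\mathrm E_s=\mathrm E[\,\cdot\mid\mathcal F_s]$. The policy is
$$\pi_{i,s}(a)=\Pr[A_{i,s}=a\mid\mathcal F_{s-1},L_{i,s}],$$
and as in [2] it is known.

Throughout, $\|\cdot\|_2$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the operator norm of a matrix. The letters $c,C$ denote positive absolute constants.

### 2.1 Outcome Model

For $p\in\{0,1\}^k$, let $Y_{i,t}(p)$ be the outcome when the last $k$ treatments are set to $p$. The target is
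$$\mathbf T^\star(i,t,p)=\mathrm E[Y_{i,t}(p)].$$

For a tensor $\Theta$, let $\Theta_{(1)}$ and $\Theta_{(2)}$ be the unfoldings whose rows are indexed by subjects and by periods. For $1\le r\le\min(N,T)$, define the compact set
$$\mathcal T_r=\{\Theta\in[-1,1]^{N\times T\times2^k}:\ \operatorname{rank}\Theta_{(1)}\le r,\ \operatorname{rank}\Theta_{(2)}\le r\}.$$
As in [2], a tensor has rank at most $r$ if it is a sum of $r$ outer products. Every such tensor with entries in $[-1,1]$ lies in $\mathcal T_r$.

### 2.2 Sequentially Randomized Experiment

We assume the usual identifying conditions.

1. *Consistency*: $Y_{i,t}=Y_{i,t}(P_{i,t})$.
2. *Sequential ignorability*: for $t-k<s\le t$, on the event that $A_{i,t-k+1:s-1}$ agrees with $p$, the variables $Y_{i,t}(p)$ and $A_{i,s}$ are independent given $(\mathcal F_{s-1},L_{i,s})$.
3. *Positivity*: $\delta\le\pi_{i,s}(a)\le1-\delta$, where $0<\delta<1/2$.

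We abbreviate
$$K=2^k,\qquad b=\delta^{-k},\qquad \theta=2\delta,\qquad \kappa=\sum_{j=0}^{k-1}\theta^{j/2},\qquad \beta=\sqrt{\delta^{-2}+(1-\delta)^{-2}}.$$
Then $K\le b\le\beta^k$, and $1\le\kappa\le(1-\sqrt{2\delta})^{-1}$ for every $k$.

### 2.3 Quantities to Estimate

We use the loss of [2], which averages over subjects and periods and sums over histories:
$$\mathcal L(\Theta)=\frac{\|\Theta-\mathbf T^\star\|_2^2}{NT}.$$
It also controls the average treatment effect over the treated, as defined in [2]. If $n_1$ pairs $(i,t)$ are treated, Cauchy–Schwarz bounds the squared error of the plug-in estimate by $2NT\mathcal L(\Theta)/n_1$.

### 2.4 Inverse Probability Weights

Define the weights and the weighted data tensor by
$$W_{i,t}=\prod_{s=t-k+1}^t\frac1{\pi_{i,s}(A_{i,s})},\qquad \mathbf Z(i,t,p)=W_{i,t}Y_{i,t}\mathbf 1\{P_{i,t}=p\}.$$
Each factor of $W_{i,t}$ is at most $1/\delta$. Given the past, it has mean $2$ and third moment at most $\beta^2$. Integrating out the factors from last to first gives, for $0\le j\le k$,
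$$\mathrm E_{t-k}[W_{i,t}\mathbf 1\{P_{i,t}=p\}]=1,\qquad \mathrm E_{t-j}W_{i,t}\le b\theta^j,\qquad \mathrm E_{t-k}W_{i,t}^3\le\beta^{2k}.\tag{1}$$
The same calculation, with ignorability, gives
$$\mathbf M(i,t,p):=\mathrm E_{t-k}\mathbf Z(i,t,p)=\mathrm E_{t-k}Y_{i,t}(p).$$
Thus $\mathbf M$ is a random tensor with mean $\mathbf T^\star$. We put $\phi=\|(\mathbf M-\mathbf T^\star)_{(1)}\|$.

## 3 Estimation

We use two conditions on the outcomes.

**B.1** *Bounded Second Moment*: $\mathrm E[Y_{i,t}^2\mid\mathcal F_{t-1},L_{i,t},A_{i,t}]\le1$.

**B.2** *Memory*: there are numbers $\rho_j$ with $\sum_{j\ge0}\rho_j\le\rho$ such that, almost surely,
$$|\mathrm E_{t-k-j}Y_{i,t}(p)-\mathbf T^\star(i,t,p)|\le\rho_j\quad\text{for all }i,t,p\text{ and }j\ge0.$$

The constant in B.1 fixes the scale. By (1), the entries of $\mathbf M$ and $\mathbf T^\star$ then lie in $[-1,1]$. Condition B.2 excludes no process, since it always holds with $\rho=2T$. It holds with $\rho=0$ when data preceding the window do not shift the mean potential outcomes, and with bounded $\rho$ when their influence decays summably.

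Set
$$\nu=\kappa^2b,\qquad d=r(N+T)+r^2K.$$
Fix a maximal subset $\mathcal N\subset\mathcal T_r$ whose points are more than $\sqrt{\nu d}$ apart. Let $\psi$ clip a real number to $[-2,2]$. We compare two candidates by
$$S(\Theta,\Theta')=\sum_{i,t}W_{i,t}\,\psi\big(Y_{i,t}\cdot(\Theta'-\Theta)(i,t,P_{i,t})\big)-\tfrac12\big(\|\Theta'\|_2^2-\|\Theta\|_2^2\big),$$
and define
$$\widehat{\mathbf T}\in\arg\min_{\Theta\in\mathcal N}\ \max_{\Theta'\in\mathcal N}S(\Theta,\Theta').\tag{2}$$
If $|Y_{i,t}|\le1$, the clipping is inactive and $\widehat{\mathbf T}$ is a point of $\mathcal N$ nearest to $\mathbf Z$. The estimator does not use $\rho$. Pairwise comparisons on a net go back to Le Cam and Birgé [13], and the truncated min-max form follows Audibert and Catoni [14].

### 3.1 Consistency and the Minimax Rate

**Theorem 1.** *Suppose B.1 and B.2 hold. For every $\mathbf T^\star$, of any rank,*
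$$\mathrm E\,\mathcal L(\widehat{\mathbf T})\le C\left[\min_{\Theta\in\mathcal T_r}\mathcal L(\Theta)+\kappa^2\delta^{-k}\,\frac{r(N+T)+r^22^k}{NT}+\frac{r\rho\,2^k}{T}\right].$$

The proof is in Appendix A. Its main difficulty is that the windows overlap. Splitting time into residue classes modulo $k$ would lose a factor $k$. We instead reveal the periods one at a time. By (1), a period's influence on a term $j$ steps later decays geometrically in $j$. The predictable variance of the resulting martingale is itself a sum over overlapping windows, and a second supermartingale controls it.

Let $\mathcal R$ be the minimax value of $\mathrm E\,\mathcal L$ over all models of Section 2 that satisfy B.1 and B.2 and have $\mathbf T^\star$ of rank at most $r$. Put
$$\varepsilon^\star=\frac{r\,\delta^{-k}}{\min(N,T)}+\frac{r\rho\,2^k}{T}.$$

**Theorem 2.** *For every estimator there is such a model, with i.i.d. treatments and bounded outcomes, in which the loss is at least $c\min(1,\varepsilon^\star)$ with probability at least $1/8$. Moreover,*
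$$c\min(1,\varepsilon^\star)\le\min(1,\mathcal R)\le C\kappa^2\min(1,\varepsilon^\star).$$
*In particular, for fixed $\delta$, uniformly consistent estimation is possible if and only if $\varepsilon^\star\to0$.*

The proof is in Appendix B. For comparison, take i.i.d. Bernoulli$(\delta)$ treatments and sum the usual matrix completion rate over the $2^k$ slices. The result is $r(\delta(1-\delta))^{-k}/\min(N,T)$. Sharing factors across histories therefore gains the exponential factor $(1-\delta)^{-k}$: the whole tensor costs only as much as its rarest slice.

**The case of fixed $N$ or $T$.** Assumption A.1 of [2] writes $\mathbf T^\star$ as a sum of $r$ products of unit vectors with coefficients at most $L$. Read literally, it gives $\|\mathbf T^\star\|_2\le rL$, so the zero tensor already has loss at most $r^2L^2/(NT)$. The proof in [2] works instead with entrywise bounded tensors, as we do. On that class, Theorem 2 shows that no estimator is consistent with $N$ or $T$ fixed. It also shows that the decay condition of [2] cannot replace a bound on $\rho$, since i.i.d. treatments satisfy that condition.

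### 3.2 Solving Tensor Completion

The approximation algorithm of [2] requires a weight tensor with few distinct faces. The next algorithm has no such requirement.

#### 3.2.1 A Spectral Algorithm

Write $\operatorname{off}(B)$ for the matrix $B$ with its diagonal set to zero. Diagonal deletion is a standard device in spectral tensor completion [10, 15].

**Algorithm 1.**

1. Compute $G=\operatorname{off}(\mathbf Z_{(1)}\mathbf Z_{(1)}^\top)$. Let $\Pi$ project onto the eigenvectors of its $r$ largest eigenvalues.
2. Apply $\Pi$ along the subject mode to obtain $\Pi\mathbf Z$.
3. Truncate the singular value decomposition of $(\Pi\mathbf Z)_{(2)}$ to rank $r$, and call the resulting tensor $\widetilde{\mathbf T}$.
4. Clip the entries of $\widetilde{\mathbf T}$ to $[-1,1]$ and return the result $\check{\mathbf T}$.

**Theorem 3.** *Suppose $|Y_{i,t}|\le1$, B.2 holds, $\mathbf T^\star\in\mathcal T_r$, and $r\delta^{-k}\le\min(N,T)$. Then Algorithm 1 runs in time polynomial in $N$ and $T$, and*
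$$\mathrm E\,\mathcal L(\check{\mathbf T})\le Cr^2\log^5(NT)\left[\frac{\delta^{-k}}{\min(N,T)}+\frac{\beta^k}{\sqrt{NT}}\right]+C\,\frac{r\rho\,2^k}{T}.$$

The proof is in Appendix C. Since $\beta\le\sqrt2/\delta$, the algorithm attains the rate $\varepsilon^\star$ up to a factor $r\log^5(NT)$ whenever $\max(N,T)\ge2^k\min(N,T)$.

#### 3.2.2 A Low-Degree Lower Bound

An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in the outcomes. The coefficients may be arbitrary functions of the treatments.

**Theorem 4.** *Suppose $\delta^{-k}\le\min(N,T)$ and $D\ge1$. For every estimator of degree at most $D$, there is a model with rank at most one, $\rho=0$, $|Y_{i,t}|\le1$ and i.i.d. treatments in which*
$$\mathrm E\,\mathcal L\ge\frac{c\,\beta^k}{k\sqrt{DNT}}.$$

The proof is in Appendix D. To read the results together, let $N=T=n$ and fix $r,\rho,\delta$ and $\epsilon>0$.

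- Consistency is possible for $k\le(1-\epsilon)\log_{1/\delta}n$.
- Algorithm 1 is consistent for $k\le(1-\epsilon)\log_\beta n$.
- For $(1+\epsilon)\log_\beta n\le k\le\log_{1/\delta}n$, every estimator of degree at most $n^\epsilon$ has diverging worst-case risk.

Theorem 4 is unconditional for polynomial estimators. For general polynomial-time algorithms it is only evidence of hardness.

## 4 Conclusion and Future Work

We have determined the minimax rate of the tensor marginal structural model throughout the range where consistency is possible. For square panels, we have also located the history length beyond which low-degree estimators fail, and given an efficient estimator that reaches it to first order. It would be useful to remove the extra rank and logarithmic factors in Theorem 3. Like [2], we take the policy as known, and the minimax rate with an estimated policy remains open.

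## A Proof of Theorem 1

The lemmas used in the proofs are stated and proved in Appendix E.

Let $\Theta_0\in\mathcal N$ be nearest to $\mathbf T^\star$. By maximality of $\mathcal N$,
$$\|\Theta_0-\mathbf T^\star\|_2^2\le2\min_{\Theta\in\mathcal T_r}\|\Theta-\mathbf T^\star\|_2^2+2\nu d.\tag{3}$$
For $\Theta\in\mathcal N$, put $\Delta=\Theta-\Theta_0$ and
$$X_{i,t}=W_{i,t}\,\psi\big(Y_{i,t}\Delta(i,t,P_{i,t})\big),\qquad \xi(\Delta)=\sum_{i,t}(X_{i,t}-\mathrm E_{t-k}X_{i,t}).\tag{4}$$

**A deterministic bound.** We have $|z-\psi(z)|\le z^2/8$ for all real $z$. Hence B.1 and (1) give
$$\sum_{i,t}\mathrm E_{t-k}X_{i,t}\le\langle\mathbf M,\Delta\rangle+\tfrac18\|\Delta\|_2^2 .$$
It follows that
$$S(\Theta_0,\Theta)\le\xi(\Delta)+\langle\mathbf M-\Theta_0,\Delta\rangle-\tfrac38\|\Delta\|_2^2 .$$
Since $\Delta_{(1)}$ has rank at most $2r$,
$$\langle\mathbf M-\Theta_0,\Delta\rangle\le\big(\sqrt{2r}\,\phi+\|\mathbf T^\star-\Theta_0\|_2\big)\|\Delta\|_2\le\tfrac18\|\Delta\|_2^2+8r\phi^2+4\|\mathbf T^\star-\Theta_0\|_2^2.$$
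Define
$$\zeta=\max_{\Theta\in\mathcal N}\big[\xi(\Delta)-\tfrac18\|\Delta\|_2^2\big],\qquad \mathcal E=\zeta+8r\phi^2+4\|\mathbf T^\star-\Theta_0\|_2^2.$$
Then $S(\Theta_0,\Theta)\le\mathcal E-\frac18\|\Theta-\Theta_0\|_2^2$ for every $\Theta\in\mathcal N$. By the antisymmetry of $S$ and by (2),
$$\tfrac18\|\widehat{\mathbf T}-\Theta_0\|_2^2-\mathcal E\le S(\widehat{\mathbf T},\Theta_0)\le\max_{\Theta\in\mathcal N} S(\Theta_0,\Theta)\le\mathcal E.$$
Thus $\|\widehat{\mathbf T}-\Theta_0\|_2^2\le16\mathcal E$.

**The stochastic term.** Take $\lambda=1/(64\nu)$. Lemma 1 gives
$$\mathrm E e^{\lambda\zeta}\le\sum_{\Theta\in\mathcal N}\exp\left(-\frac{\|\Theta-\Theta_0\|_2^2}{1024\,\nu}\right).$$
Group the points into shells of width $\sqrt{\nu d}$. By Lemma 3, the sum is at most
$$\sum_{j\ge1}(1+12j)^{4d}e^{-(j-1)^2d/1024}\le\Big(\sum_{j\ge1}(1+12j)^4e^{-(j-1)^2/1024}\Big)^d\le e^{Cd}.$$
Jensen's inequality yields $\mathrm E\zeta\le C\nu d$. Lemma 2 and $K\le\nu$ yield $r\,\mathrm E\phi^2\le C(\nu d+r\rho KN)$. Combining these bounds with (3) and dividing by $NT$ proves the theorem. ∎

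## B Proof of Theorem 2

If $\varepsilon^\star\le1$, then $rK\le\min(N,T)$, so $d\le2r(N+T)$. The upper bound then follows from Theorem 1. It is trivial if $\varepsilon^\star>1$.

For the lower bound we use Assouad's method. The treatments are i.i.d. Bernoulli$(\delta)$, and outcomes before period $1$ are zero. Choose disjoint sets $C_j$ of tensor entries, all of the same size. For a sign vector $\sigma$, let
$$\mathbf T_\sigma=\gamma\sum_j\sigma_j\mathbf 1_{C_j},\qquad h=\frac{\|\mathbf T_\sigma\|_2^2}{NT},\qquad 0<\gamma\le\tfrac12.$$

Suppose that changing one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$. Given an estimator, guess $\sigma_j$ by the sign of its sum over $C_j$. If a fraction $f$ of the guesses is wrong, the loss is at least $hf$. Under uniform $\sigma$, Pinsker's inequality gives $\mathrm Ef\ge1/4$. Since $f\le1$, some $\sigma$ satisfies
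$$\Pr[\mathcal L\ge h/8]\ge1/8.\tag{5}$$
The divergence between random signs with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

**The rarest history.** Take $r$ disjoint sets of periods $B_1,\dots,B_r$, each of size $n=\lfloor T/r\rfloor$. Use the sets $\{i\}\times B_\ell\times\{(1,\dots,1)\}$, so that $\mathbf T_\sigma$ has rank at most $r$. Let the $Y_{i,t}(p)$ be independent signs with means $\mathbf T_\sigma(i,t,p)$, independent of the treatments. Then B.1 holds, and B.2 holds with all $\rho_j=0$.

Each set is observed $n\delta^k$ times in expectation, so the divergence is at most $3\gamma^2n\delta^k$. Take $\gamma^2=\min\{1/4,\,b/(6n)\}$. Then (5) holds with
$$h\ge\gamma^2/2\ge c\min(1,rb/T).$$
Exchanging the roles of subjects and periods gives $h\ge c\min(1,rb/N)$.

**Memory.** If $\rho<2$, the second term of $\varepsilon^\star$ is at most twice the first, and we are done. Otherwise put
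$$m=\min(\lfloor\rho/2\rfloor,\lfloor T/r\rfloor),\qquad n=\lfloor T/(rm)\rfloor.$$
Take $r$ disjoint sets $B_\ell$, each made of $n$ runs of $m$ consecutive periods. Use the sets $\{i\}\times B_\ell\times\{0,1\}^k$. The rank is again at most $r$.

At the start of each run in $B_\ell$, subject $i$ draws a fresh sign with mean $\gamma\sigma_{i,\ell}$ as its covariate. All its potential outcomes in that run equal this sign. Outcomes outside the runs are zero. Then B.1 holds, and B.2 holds with $\rho_j=2\cdot\mathbf 1\{j<m\}$.

The divergence is at most $3\gamma^2n$, so we take $\gamma^2=1/(6n)$. Then (5) holds with
$$h=\frac{Krm}{6T}\ge c\min\left(1,\frac{r\rho K}{T}\right).$$
The largest of the three values of $h$ is at least $c\min(1,\varepsilon^\star)$. ∎

## C Proof of Theorem 3

The running time is polynomial because $K\le\min(N,T)$. Put
$$x=4\log(NT),\qquad \Omega=(N+T)b+\sqrt{NT}\,\beta^k,\qquad R=8x\Omega.$$
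The hypotheses give $x\ge3$ and $k\le x$. We split the periods into $k$ residue classes modulo $k$. Within a class, variables that are $\mathcal F_t$-measurable and centered given $\mathcal F_{t-k}$ are martingale differences.

**Step 0: Preliminary bounds.** Let $Z_t,M_t\in\mathbb R^{N\times K}$ be the slices of $\mathbf Z,\mathbf M$ at period $t$. Given $\mathcal F_{t-k}$, the rows of $Z_t$ are independent, and each has at most one nonzero entry. The conditional covariance $\Sigma_i$ of row $i$ therefore satisfies
$$\Sigma_i\preceq\operatorname{diag}(s_i),\qquad s_i(p)=\mathrm E_{t-k}[W_{i,t}^2\mathbf 1\{P_{i,t}=p\}]\le b.$$
By Cauchy–Schwarz and (1), $s_i(p)^2\le\mathrm E_{t-k}[W_{i,t}^3\mathbf 1\{P_{i,t}=p\}]$, so $\|s_i\|_2^2\le\beta^{2k}$. Hence
$$\|\Sigma_i\|\le b,\qquad \operatorname{tr}(\Sigma_i\Sigma_j)\le\beta^{2k}.\tag{6}$$

Each $\mathbf Z(i,t,p)^2$ lies in $[0,b^2]$ and has conditional mean at most $b$. Thus $\mathrm E_{t-k}\exp(\mathbf Z(i,t,p)^2/b^2)\le e^{2/b}$. Consider a sum of $n$ such terms, taken over subjects or over the periods of one class. By Markov's inequality it exceeds $2nb+xb^2$ with probability at most $e^{-x}$. Since $Z_t^\top Z_t$ is diagonal and $b\le N$,
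$$\Pr\big[\|Z_t\|^2>(2+x)Nb\mid\mathcal F_{t-k}\big]\le q:=Ke^{-x}.\tag{7}$$
Since $b\le T$, we also have, outside an event of probability $kNq$,
$$\max_{i,p}\sum_t\mathbf Z(i,t,p)^2\le k(2+x)Tb.\tag{8}$$

Below we apply Lemma 4, with these $R,q,x$, at most $k(3+\log_2b)$ times and in dimension at most $NK$. The total failure probability, including that of (8), is at most $C(NT)^2e^{-x}=C(NT)^{-2}$. The conclusions of Steps 1 and 2 hold outside this event.

**Step 1: The subject subspace.** Let $X_t=\operatorname{off}(Z_tZ_t^\top-M_tM_t^\top)$, so that $\mathrm E_{t-k}X_t=0$. For positive semidefinite $B$ we have $\|\operatorname{off}(B)\|\le\|B\|$. Hence $\|X_t\|\le\|Z_t\|^2+NK$, which exceeds $R$ with conditional probability at most $q$.

Let $\Xi=Z_t-M_t$ have rows $\xi_i$, and let $M_t$ have rows $m_i$. Then $X_t=\operatorname{off}(\Xi\Xi^\top)+B+B^\top$, where $B=\operatorname{off}(\Xi M_t^\top)$. For a unit vector $u$, independence and (6) give
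$$\begin{aligned}
\mathrm E_{t-k}\|\operatorname{off}(\Xi\Xi^\top)u\|_2^2&=\sum_{i\ne j}u_j^2\operatorname{tr}(\Sigma_i\Sigma_j)\le N\beta^{2k},\\
\mathrm E_{t-k}\|Bu\|_2^2&\le b\sum_i\|M_t^\top u-u_im_i\|_2^2\le2Nb\|M_t^\top u\|_2^2+2bK,\\
\mathrm E_{t-k}\|B^\top u\|_2^2&=\sum_{i\ne j}u_i^2\,m_j^\top\Sigma_im_j\le NbK.
\end{aligned}$$
As $bK\le\beta^{2k}$, we obtain $\mathrm E_{t-k}X_t^2\preceq12N\beta^{2k}I+6Nb\,M_tM_t^\top$.

Apply Lemma 4 to $X_t$ and to $-X_t$ in each class, and add the results. Write $M=\mathbf M_{(1)}$. We have $12Nb/R\le1/2$, and the diagonal entries of $MM^\top$ are at most $TK\le\Omega$. Therefore
$$\tfrac12MM^\top-\eta I\preceq G\preceq\tfrac32MM^\top+\eta I,\qquad \eta=Cx^3\Omega.$$

The $(r+1)$-th singular value of $M$ is at most $\phi$, so the $(r+1)$-th eigenvalue of $G$ is at most $\frac32\phi^2+\eta$. Restricting the left inequality to the range of $I-\Pi$ gives $\|(I-\Pi)M\|^2\le3\phi^2+4\eta$. Since $\mathbf T^\star_{(1)}$ has rank at most $r$,
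$$\|\mathbf T^\star-\Pi\mathbf T^\star\|_2^2\le8r(\phi^2+\eta).\tag{9}$$

**Step 2: A uniform bound on the noise.** Let $\|\Theta\|_\sigma$ be the supremum of $\langle\Theta,u\otimes v\otimes w\rangle$ over unit vectors. We claim that
$$\|\mathbf Z-\mathbf M\|_\sigma^2\le Cx^5\Omega.\tag{10}$$
We apply the rearrangement used in [16, 17] separately to each scale of the weights.

Fix an integer $0\le h\le\log_2b$. In $Z_t$, set to zero every row except those with $2^h\le W_{i,t}<2^{h+1}$. Subtract the conditional mean given $\mathcal F_{t-k}$. Call the result $\Xi_t$, with rows $\xi_{i,t}$. By (1), the conditional covariances of these rows satisfy
$$\|\Sigma_i\|\le2^{h+1},\qquad \operatorname{tr}\Sigma_i\le2^{-h}\beta^{2k}.$$

Let $H_t$ be the symmetric $NK\times NK$ matrix with blocks $(H_t)_{ij}=\xi_{j,t}\xi_{i,t}^\top$ for $i\ne j$ and zero diagonal blocks. For unit vectors $u,w$,
$$\sum_t(u^\top\Xi_tw)^2=(u\otimes w)^\top\Big(\sum_tH_t\Big)(u\otimes w)+\sum_iu_i^2\sum_t\langle\xi_{i,t},w\rangle^2.\tag{11}$$
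Each row of $Z_t$ has at most one nonzero entry, and the subtracted means have entries in $[-1,1]$. So (8) bounds the last term by $2k(2+x)Tb+2TK$.

With its diagonal blocks restored, $H_t$ represents the map $B\mapsto\Xi_tB^\top\Xi_t$ on $\mathbb R^{N\times K}$. Hence
$$\|H_t\|\le2\|\Xi_t\|^2\le4\|Z_t\|^2+4NK.$$
By (7), this exceeds $R$ with conditional probability at most $q$. Independence gives $\mathrm E_{t-k}H_t=0$. It also shows that $\mathrm E_{t-k}H_t^2$ is block diagonal, with blocks
$$\operatorname{tr}(\Sigma_i)\sum_{j\ne i}\Sigma_j\preceq2N\beta^{2k}I.$$
Lemma 4, applied in each class, yields $\sum_tH_t\preceq Cx^3\Omega I$.

The supremum of (11) over $u,w$ is the squared $\sigma$-norm of the tensor with slices $\Xi_t$, which is therefore at most $Cx^3\Omega$. There are at most $Cx$ scales, and their tensors sum to $\mathbf Z-\mathbf M$. The triangle inequality proves (10).

**Step 3: The second projection.** Put $\Delta=\widetilde{\mathbf T}-\Pi\mathbf T^\star$. Projections along different modes commute, so $\Pi\Delta=\Delta$. The matrix $(\Pi\mathbf T^\star)_{(2)}$ has rank at most $r$. Optimality of the truncated decomposition therefore gives
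$$\|\Delta\|_2^2\le2\langle\mathbf Z-\mathbf T^\star,\Delta\rangle.$$

The first two unfoldings of $\Delta$ have ranks at most $r$ and $2r$. In orthonormal bases of their column spaces, $\Delta$ is a sum of at most $2r^2$ terms $u_j\otimes v_l\otimes w_{jl}$ with $\sum\|w_{jl}\|_2^2=\|\Delta\|_2^2$. Splitting $\mathbf Z-\mathbf T^\star$ at $\mathbf M$, we get
$$\|\Delta\|_2\le2\sqrt2\,r\|\mathbf Z-\mathbf M\|_\sigma+2\sqrt r\,\phi.$$
With (9) and (10), this gives $\|\widetilde{\mathbf T}-\mathbf T^\star\|_2^2\le C(r^2x^5\Omega+r\phi^2)$.

Clipping cannot increase the error, and it bounds the loss by $4K$ on the failure event. Taking expectations and using Lemma 2 completes the proof. ∎

## D Proof of Theorem 4

We use the low-degree likelihood ratio calculation [18]; see [19] for the low-degree approach to estimation. The treatments are i.i.d. Bernoulli$(\delta)$. For a tensor $\Theta$, the potential outcomes are independent signs with means $\Theta(i,t,p)$, independent of the treatments. Let $\pi_p$ be the probability of history $p$, so that $\sum_p\pi_p^{-2}=\beta^{2k}$.

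**The prior.** Let $J$ be the set of multiples of $k$ in $\{1,\dots,T\}$, and let $n=|J|\ge T/(2k)$. The histories $P_{i,t}$ with $t\in J$ are independent. Put
$$s=\frac1{2\sqrt{Dk}},\qquad \lambda^2=\frac{s}{\beta^k\sqrt{Nn}}.$$
Draw independent uniform signs $u_i,v_t,w_p$, and let
$$\Theta(i,t,p)=\lambda u_iv_tw_p\pi_p^{-1}\mathbf 1\{t\in J\}.$$
Its squared entries are at most $\lambda^2b^2\le sb/\sqrt{Nn}\le s\sqrt{2k}\le1$. Its squared norm is the constant $\Lambda=s\beta^k\sqrt{Nn}$.

Let $\mathrm E^0$ denote expectation under the zero tensor. The likelihood ratio of $\Theta$ against zero is $\prod_{i,t}(1+Y_{i,t}\Theta(i,t,P_{i,t}))$. Let $\ell_\Theta$ be its part of degree at most $D$ in the outcomes. Under $\mathrm E^0$, distinct multilinear monomials in the outcomes are orthogonal given the treatments. So for an estimator $\mathbf U$ of degree at most $D$, averaging over the prior gives
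$$\mathrm E\langle\mathbf U,\Theta\rangle=\mathrm E^0\big\langle\mathbf U,\mathrm E_\Theta[\Theta\ell_\Theta]\big\rangle\le\sqrt{\Gamma\,\mathrm E^0\|\mathbf U\|_2^2},\tag{12}$$
where $\Gamma=\mathrm E_{\Theta,\Theta'}\big[\langle\Theta,\Theta'\rangle\,\mathrm E^0\ell_\Theta\ell_{\Theta'}\big]$ and $\Theta'$ is an independent copy of $\Theta$.

**Bounding $\Gamma$.** Put $x_i=u_iu_i'$, $y_t=v_tv_t'$ and $z_p=w_pw_p'$, and define
$$\bar x=\sum_ix_i,\qquad \bar y=\sum_{t\in J}y_t,\qquad \zeta=\lambda^2\sum_p\frac{z_p}{\pi_p},\qquad \eta=\lambda^2\sum_p\frac{z_p}{\pi_p^2}.$$
Then
$$\langle\Theta,\Theta'\rangle=\bar x\bar y\eta,\qquad \mathrm E^0\ell_\Theta\ell_{\Theta'}=\sum_{S\subset[N]\times J,\ |S|\le D}\zeta^{|S|}\prod_{(i,t)\in S}x_iy_t.$$
As polynomials in the signs, both have nonnegative coefficients, and every monomial has nonnegative expectation. Allowing repeated pairs can therefore only increase $\Gamma$:
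$$\Gamma\le\sum_{m\le D}\frac{\mathrm E\bar x^{m+1}\ \mathrm E\bar y^{m+1}\ \mathrm E[\eta\zeta^m]}{m!}.$$

Only odd $m$ contribute. The even moments of a weighted sum of independent signs are at most those of a Gaussian with the same variance. Thus $\mathrm E\bar x^{m+1}\le m!!\,N^{(m+1)/2}$, similarly for $\bar y$, and $\mathrm E|\zeta|^m\le m!!\,(\lambda^2\beta^k)^m$. Also $|\eta|\le\Lambda/(Nn)$, and $(m!!)^3/m!\le mD^{(m-1)/2}$ for odd $m\le D$. Hence
$$\Gamma\le\frac{\Lambda s}{\sqrt{Nn}}\sum_{j\ge0}(2j+1)(Ds^2)^j\le2\Lambda.$$

If $\mathrm E^0\|\mathbf U\|_2^2\ge\Lambda/32$, the risk at the zero tensor is at least $\Lambda/(32NT)$. Otherwise (12) gives $\mathrm E\langle\mathbf U,\Theta\rangle\le\Lambda/4$, so $\mathrm E\|\mathbf U-\Theta\|_2^2\ge\Lambda/2$. In either case some model has risk at least $\Lambda/(32NT)\ge c\beta^k/(k\sqrt{DNT})$. ∎

## E Additional Lemmata

**Lemma 1** (Overlapping weights). *Suppose B.1 holds. Let $\Delta$ be deterministic with entries in $[-2,2]$, and define $\xi(\Delta)$ by (4). For $0\le\lambda\le1/(8\nu)$,*
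$$\mathrm Ee^{\lambda\xi(\Delta)}\le\exp\big(4\lambda^2\nu\|\Delta\|_2^2\big).$$

*Proof.* By independence it suffices to treat one subject, whose index we drop. Put $Q_t=W_t\Delta(t,P_t)^2$ and $a_t=\sum_p\Delta(t,p)^2$. Set $X_t=Q_t=a_t=0$ outside $1\le t\le T$. For $0\le j<k$, (1) gives
$$|\mathrm E_{t-j}X_t|\le2b\theta^j,\qquad \mathrm E_{t-j}Q_t\le4b\theta^j,\qquad \mathrm E_{t-k}Q_t=a_t.$$
Cauchy–Schwarz gives $(\mathrm E_{t-j}X_t)^2\le\mathrm E_{t-j}[W_t]\,\mathrm E_{t-j}[Y_t^2Q_t]$. By (1) and B.1,
$$\mathrm E_{t-j-1}(\mathrm E_{t-j}X_t)^2\le b\theta^j\,\mathrm E_{t-j-1}Q_t.\tag{13}$$

For $2-k\le s\le T$, define the martingale differences
$$D_s=\sum_{j=0}^{k-1}(\mathrm E_s-\mathrm E_{s-1})X_{s+j}.$$
They sum to $\xi(\Delta)$ and satisfy $|D_s|\le4\kappa b$. Apply Cauchy–Schwarz with weights $\theta^{j/2}$, and then (13), to get
$$V:=\sum_s\mathrm E_{s-1}D_s^2\le\nu\sum_{j=0}^{k-1}\frac{\theta^{j/2}}{\kappa}\,G_{j+1},\qquad G_j:=\sum_t\mathrm E_{t-j}Q_t.\tag{14}$$

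We claim that, for $1\le j\le k$ and $0\le\mu\le1/(16\kappa b)$,
$$\mathrm Ee^{\mu G_j}\le\exp\big(2\mu\|\Delta\|_2^2\big).\tag{15}$$
For $j=k$ this holds because $G_k=\|\Delta\|_2^2$. For $j<k$ we use a bounded potential, in the spirit of Khas'minskii's lemma. Let
$$g_s=\mathrm E_sQ_{s+j},\qquad U_s=\sum_{l=j+1}^{k-1}\mathrm E_sQ_{s+l}.$$
These variables are nonnegative and satisfy
$$\mu(g_s+U_s)\le\tfrac14,\qquad U_{1-k}=0,\qquad \mathrm E_{s-1}[g_s+U_s]=U_{s-1}+a_{s+k-1}.$$
Since $e^z-1\le4z/3$ on $[0,1/4]$ and $1+2\mu U_s\le3/2$, we have
$$e^{\mu g_s}(1+2\mu U_s)\le1+2\mu(g_s+U_s).$$
Consequently,
$$\mathrm E_{s-1}\big[e^{\mu g_s}(1+2\mu U_s)\big]\le(1+2\mu U_{s-1})\,e^{2\mu a_{s+k-1}}.$$
Iterating from $s=T$ down to $s=2-k$ proves (15), because $\sum_sg_s=G_j$.

Finally, $|2\lambda D_s|\le1$, and $e^z\le1+z+z^2$ on $[-1,1]$. Hence $\mathrm E\exp(2\lambda\xi-4\lambda^2V)\le1$, and Cauchy–Schwarz gives $\mathrm Ee^{\lambda\xi}\le(\mathrm Ee^{4\lambda^2V})^{1/2}$. The coefficients $\theta^{j/2}/\kappa$ in (14) sum to one. Convexity and (15), with $\mu=4\lambda^2\nu\le1/(16\nu)$, finish the proof. ∎

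**Lemma 2.** *Under B.1 and B.2, $\mathrm E\phi^2\le CK\big(T+(1+\rho)N\big)$.*

*Proof.* The rows $F_i$ of $F=(\mathbf M-\mathbf T^\star)_{(1)}$ are independent and centered, with $\|F_i\|_2^2\le4TK$. We first show that they are sub-Gaussian, by a telescoping argument of the kind used by Rio and in [20].

Fix $i$ and $z\in\mathbb R^{T\times K}$. Put
$$X_t=\sum_pF_i(t,p)z(t,p),\qquad S_n=\sum_{t\le n}X_t,\qquad a_t=\sum_p|z(t,p)|,$$
with $a_t=0$ for $t>T$. Then $X_t$ is $\mathcal F_{t-k}$-measurable, $|X_t|\le2a_t$, and $|\mathrm E_{t-k}X_{t+j}|\le\rho_ja_{t+j}$. Let $y_t=2a_t(2a_t+\sum_j\rho_ja_{t+j})$.

Convexity gives $e^{S_n}-1\le\sum_{l\le n}X_le^{S_l}$. Write each $e^{S_l}$ as a telescoping sum and use $\mathrm EX_l=0$. This gives
$$\mathrm Ee^{S_n}\le1+\sum_{t\le n}\mathrm E\Big[(e^{S_t}-e^{S_{t-1}})\sum_{l=t}^n\mathrm E_{t-k}X_l\Big]\le1+\sum_{t\le n}y_te^{\sqrt{y_t}}\,\mathrm Ee^{S_{t-1}}.$$
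For $y\ge0$ we have $1+ye^{\sqrt y}\le1+2ye^y\le e^{2y}$. By induction,
$$\mathrm Ee^{\langle F_i,z\rangle}\le\prod_t\big(1+y_te^{\sqrt{y_t}}\big)\le e^{2\sum_ty_t}\le\exp\big((8+4\rho)K\|z\|_2^2\big).\tag{16}$$

We now decouple, as in [21]. Let $I$ be a uniformly random set of subjects, and let $F_I$ be $F$ with the other rows set to zero. Then $\operatorname{off}(FF^\top)=4\,\mathrm E_I[F_IF_{I^c}^\top]$.

Fix $I$ and condition on $F_{I^c}$. For unit vectors $u,u'$, (16) and independence show that $u^\top F_IF_{I^c}^\top u'$ is sub-Gaussian with variance proxy $C(1+\rho)K\|F_{I^c}\|^2$. Maximize over two $1/4$-nets of the sphere, each of size at most $9^N$, and use $\|F_{I^c}\|\le\phi$. We obtain
$$\mathrm E\phi^2\le4TK+C\sqrt{(1+\rho)KN\,\mathrm E\phi^2},$$
which implies the claim. ∎

**Lemma 3.** *For $\Theta_0\in\mathcal N$ and $j\ge1$, at most $(1+12j)^{4d}$ points of $\mathcal N$ lie within distance $j\sqrt{\nu d}$ of $\Theta_0$.*

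*Proof.* Put $\epsilon=\sqrt{\nu d}$. For each such point, the slices of $\Theta-\Theta_0$ can be written as $UB_pV^\top$. Here $U\in\mathbb R^{N\times2r}$ and $V\in\mathbb R^{T\times2r}$ have operator norm at most one, and $B\in\mathbb R^{2r\times2r\times K}$ has $\|B\|_2\le j\epsilon$.

Cover each of these three balls at relative radius $1/(6j)$. Their total dimension is at most $4d$, so the volume bound gives at most $(1+12j)^{4d}$ triples. The tensors formed from these triples cover the differences at radius $\epsilon/2$. A ball of that radius contains at most one of the differences. ∎

**Lemma 4.** *Let $X_1,\dots,X_m$ be square-integrable symmetric $n\times n$ martingale differences for a filtration $(\mathcal G_j)$. Suppose $\Pr[\|X_j\|>R\mid\mathcal G_{j-1}]\le q\le1/m$. Then, with probability at least $1-mq-2ne^{-x}$,*
$$\sum_jX_j\preceq\frac2R\sum_j\mathrm E[X_j^2\mid\mathcal G_{j-1}]+xR\,I.$$

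*Proof.* This is Tropp's argument [22] with a truncation. Rescale so that $R=1$. Put $X_j'=X_j\mathbf 1\{\|X_j\|\le1\}$ and $V_j=\mathrm E[X_j^2\mid\mathcal G_{j-1}]$. We have
$$e^{X_j'}\preceq I+X_j'+X_j^2,\qquad X_j'\preceq X_j+\tfrac12X_j^2+\tfrac12\mathbf 1\{\|X_j\|>1\}I.$$
Hence $\log\mathrm E[e^{X_j'}\mid\mathcal G_{j-1}]\preceq2V_j+\frac q2I$.

Lieb's theorem, in the form given in [22], states that $\mathrm E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathrm Ee^X}$ for fixed symmetric $H$ and random symmetric $X$. Applying it conditionally for $j=m,\dots,1$ gives
$$\mathrm E\operatorname{tr}\exp\Big(\sum_j(X_j'-2V_j)\Big)\le ne^{mq/2}\le2n.$$
By Markov's inequality, the largest eigenvalue of $\sum_j(X_j'-2V_j)$ exceeds $x$ with probability at most $2ne^{-x}$. Outside a further event of probability $mq$, we have $X_j'=X_j$ for all $j$. ∎
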